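\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}

\title{Limits of Gallager-Type Redundancy Bounds for $D$-ary Fano Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $D$-ary Fano code cuts the sorted probabilities $p_1\ge\dots\ge p_n$
into $D$ parts of nearly equal mass and recurses on the parts. Szewczyk
bounded the redundancy $R$ of binary Fano codes by $p_1$ plus a constant,
and suggested that the method extends to larger $D$. We show how strong
such an extension can be. Let $D\ge3$, and consider any rule whose splits
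cannot be made more even in the sense of majorization. The worst-case
redundancy over sources with $p_1\le t$ tends to $1-\log_D2$ as $t\to0$.
For $D=3$ we prove $R\le1-\log_32+(p_1-p_n)/\ln3$, and neither constant can
be lowered. For $D\ge4$ the best coefficient of $(p_1-p_n)/\ln D$ lies
between $\lfloor D^2/4\rfloor/(2D)$ and $\kappa D+1.3$, where
$\kappa=8/e-4\ln2$. We also prove $R\le p_1+1-(1-\sigma)\log_D2$, where
$\sigma\approx0.0861$ is Gallager's constant. For the max--min split rule,
the coefficient $\kappa D+1.3$ is within $1.32$ of optimal, and the
constant in the last bound is within $1/D$ of optimal.
\end{abstract}

\section{Introduction}

\subsection{Fano coding and its redundancy}

Fano's construction \cite{Fano} builds a prefix code from the root down.
Over a code alphabet with $D$ letters, it cuts the sorted source into $D$
runs of nearly equal probability, gives each run its own first letter, and
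continues inside each run. For a source $\bp=(p_1,\dots,p_n)$ with
$p_1\ge\dots\ge p_n>0$ and codeword lengths $\ell_i$, the redundancy in
$D$-ary digits is
\[
 R=\sum_{i=1}^n p_i(\ell_i+\log_Dp_i).
\]

Gallager \cite{Gallager} showed that binary Huffman codes satisfy
$R\le p_1+\sigma$, where $\sigma=1-\log_2e+\log_2\log_2e$, and Manstetten
\cite{Manstetten} found the tight bound for each $p_1$. For $D$-ary Huffman
codes Gallager gave
\begin{equation}\label{eq:gallager}
 R\le\sigma_D+\frac{D}{\ln D}\,p_1,\qquad
 \sigma_D=\log_D\frac{D-1}{e\ln D}+\frac1{D-1}.
\end{equation}

For binary and ternary Fano codes, Kraj\v{c}i, Liu, Mike\v{s}, and Moser
\cite{KLMM} proved $R\le1-p_n$. The papers \cite{CR20,CR21} obtain this
bound for larger $D$ with other splitting criteria. Szewczyk
\cite{Szewczyk} proved $R<p_1+4-\frac53\log_25$ for binary Fano codes, by
way of a bound that is affine in $p_1$ and $p_n$. That paper expects its
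method to apply to $D$-ary Fano codes with different constants, and leaves
this unproved. We know of no earlier bound in terms of $p_1$ for Fano codes
with $D\ge3$.

\subsection{Main result}

We give sources that limit every such extension, and we prove upper bounds
that meet or approach these limits. Put
\[
 A_D:=1-\log_D2,\qquad C_D:=1-(1-\sigma)\log_D2,\qquad \kappa:=8/e-4\ln2 .
\]
The following hold for $D\ge3$ and every Fano rule in the sense of
Definition~\ref{def:fano}.
\begin{itemize}
\item The worst-case redundancy over sources with $p_1\le t$ tends to $A_D$
as $t\to0$.
\item For $D=3$, $R\le A_3+(p_1-p_n)/\ln3$, and both constants are optimal.
Hence the best constant in a bound $R\le p_1+C$ is exactly $A_3$.
\item For $D\ge4$, $R\le A_D+(\kappa D+1.3)(p_1-p_n)/\ln D$. The factor
$\kappa D+1.3$ cannot be replaced by anything below
$\lfloor D^2/4\rfloor/(2D)$. For the max--min rule it cannot be replaced by
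anything below $\kappa D-1/(16D)$.
\item $R\le p_1+C_D$. For $D\ge300$ the constant $C_D$ cannot be replaced
by $A_D$. For the max--min rule it cannot be lowered by more than $1/D$.
\end{itemize}
These bounds are useful when $p_1$ is not too large. The ternary bound is
below $1$ when $p_1-p_n<\ln2$, and the last bound is below $1$ when
$p_1<(1-\sigma)\log_D2$. We make no claim about $D=2$.

\subsection{Motivation}

For $D\ge3$, a block of two equally likely symbols uses only two of the $D$
letters and has redundancy $A_D$. A balanced tree can end in such pairs
everywhere, however small $p_1$ is. This is the source of the constant
$A_D$.

We take three ideas from \cite{Szewczyk}: summing the redundancy over the
nodes, bounding the imbalance of a split by one symbol, and keeping a
multiple of the smallest probability in reserve during the induction. With
the optimal constant $A_D$, trees that end in pairs may have no reserve at
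all. We therefore bound them by a direct convexity argument and use
reserves only for the other trees.

\subsection{Organization}

Section~\ref{sec:model} sets up the notation, and Section~\ref{sec:splits}
studies a single split. Section~\ref{sec:main} states the theorems.
Sections~\ref{sec:three} to~\ref{sec:form} prove the upper bounds, and
Section~\ref{sec:lower} constructs the sources for the lower bounds. The
appendix checks the numerical inequalities.

\section{Model}\label{sec:model}

Throughout, $D\ge3$ and $n\ge2$. In the proofs we allow any positive
nonincreasing weights, whatever their sum. A \emph{block} $B$ is a run of
consecutive symbols. We write $|B|$ for its size, $M$ for its mass, $x$ and
$y$ for its first and last weights, and $\Delta:=x-y$. Its children
$B_1,B_2,\dots$, from left to right, have masses $q_j$ and corresponding
values $x_j,y_j,\Delta_j$.

A vector $\bq'$ is \emph{more even} than $\bq$ if it is majorized by $\bq$
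and is not a permutation of $\bq$. For vectors of equal length and sum,
this holds exactly when $\sum f(q_j')<\sum f(q_j)$ for all strictly convex
$f$ \cite{MOA}.

\begin{definition}[Fano rule]\label{def:fano}
A block of one symbol is a \emph{leaf}. A block with $2\le|B|\le D$ is
\emph{terminal} and is split into leaves. A terminal block of size two is a
\emph{pair}. A block with $|B|>D$ is \emph{full}. A \emph{Fano rule} splits
each full block into $D$ nonempty blocks, in such a way that no other split
into $D$ nonempty blocks has a more even mass vector.
\end{definition}

Minimizing any strictly Schur-convex function of the masses, with any
treatment of ties, is a Fano rule. This covers minimizing
$\sum_{i<j}|q_i-q_j|$ as in \cite{KLMM}, and maximizing the entropy of the
split. Another Fano rule is the \emph{max--min rule}, which maximizes the
smallest mass, then the second smallest, and so on.

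\subsection{Recursion}

Let $\ell_i$ be the depth of symbol $i$ below $B$. For a nonnegative vector
$\bq$ with mean $\bar q$, and with $0\ln0=0$, put
\[
 G(B):=\sum_{i\in B}p_i\ln\frac{2p_iD^{\ell_i-1}}{M},\qquad
 E(\bq):=\sum_jq_j\ln\frac{q_j}{\bar q}.
\]
At the root of a source, $G=(R-A_D)\ln D$. With $\tau:=\ln(D/2)$,
\begin{equation}\label{eq:rec}
 G(B)=-\tau x\ \text{ for a leaf},\qquad
 G(B)=E(\bq)+\sum_jG(B_j)\ \text{ for a full block}.
\end{equation}
The function $E$, and the function $G$ for a fixed tree, are convex and
positively homogeneous in the weights. Hence both are subadditive. Let
$\one_m$ be the indicator vector of the first $m$ symbols. If these symbols
have depth one, then
\begin{equation}\label{eq:step}
 G(\one_m)=m\ln(2/m),
\end{equation}
which is $\ln2$ for $m=1$ and is at most $0$ for $m\ge2$.

The weights of a terminal block of size $t$ are
$y\one_t+\sum_{m<t}(p_m-p_{m+1})\one_m$. So
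\begin{equation}\label{eq:term}
 G(B)\le\Delta\ln2-t\ln(t/2)\,y .
\end{equation}
A pair is a nonnegative combination of $(2,1)$ and either $(1,1)$ or
$(1,0)$. With $\mu:=E(2,1)$, this gives
\begin{equation}\label{eq:pair}
 G(B)\le\mu\Delta\ \text{ if }y\ge x/2,\qquad
 G(B)\le\mu y+(x-2y)\ln2\ \text{ if }y\le x/2 .
\end{equation}

\subsection{Constants}

Let $d(a,b):=a\ln(a/b)-a+b\ge0$ and $r_N:=d(N-1,N)$. We have
\begin{equation}\label{eq:series}
 d(1-a,1)=\sum_{k\ge2}\frac{a^k}{k(k-1)}\qquad(0\le a\le1).
\end{equation}
So $Nr_N$ decreases with $N$ and is at least $\frac12$. We use the values
\begin{gather*}
 \kappa\approx0.17045,\qquad \sigma\ln2\approx0.05966,\qquad
 \mu=5\ln2-3\ln3\approx0.16990,\\
 \varepsilon:=E(2,1,1)=4\ln3-6\ln2\approx0.23557,\qquad
 \gamma:=\ln3-1\approx0.09861,\\
 r_2=1-\ln2\approx0.30685,\qquad r_6\approx0.08839,\qquad
 r_{18}\approx0.02831 .
\end{gather*}
The function $\phi(z):=2(z-1)\ln2-z\ln z$ has maximum $\kappa/2$ at
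$z=4/e$. The function $\phi(z)/z$ has maximum $\sigma\ln2$ at $z=2\ln2$.

\subsection{Bounds on the term of a node}

If $\bq$ has $t$ entries with sum $M$, then for every $v>0$,
\begin{equation}\label{eq:ref}
 E(\bq)=\sum_jd(q_j,v)-d(M,tv)\le\sum_jd(q_j,v).
\end{equation}

\begin{lemma}\label{lem:E}\leavevmode
\begin{enumerate}
\item[(i)] If $\bq$ has $t$ entries in $[v-w,v]$ and $w\le v/2$, then
$E\le\kappa tw^2/v$ and $E\le\sigma M\ln2$.
\item[(ii)] Let $\bq$ have three entries, with minimum $u>0$ and with
differences at most $w$. Then $E\le w^2/(3u)$. If $u\ge w$, then
$E\le\varepsilon w$. If $M\ge(3N-1)w$ with $N\ge2$, then
$E\le(r_N-r_{3N})w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Scale to $v=2$. On $[1,2]$ the function $z\ln z$ lies below its chord,
so $E\le t\phi(\bar q)$. This proves the second bound, and the first for
$w=v/2$. In general write $q_j=v(1-a\chi_j)$, with $a=w/v$ and
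$\chi_j\in[0,1]$. By \eqref{eq:series} and \eqref{eq:ref},
\[
 E=v\sum_{k\ge2}\frac{a^k}{k(k-1)}\Bigl(\sum_j\chi_j^k-t\bar\chi^k\Bigr).
\]
The coefficients are nonnegative. So $E/(va^2)$ is at most its value at
$a=\frac12$, which is at most $\kappa t$.

(ii) The first bound follows from
$d(q_j,\bar q)\le(q_j-\bar q)^2/(2u)$ and
$\sum(q_j-\bar q)^2\le2w^2/3$. Now sort $\bq$ in decreasing order and put
$a=q_2-q_3$ and $b=q_1-q_2$, so that $a+b\le w$. If $u\ge w$, then
$\bq=a(2,2,1)+b(2,1,1)+g\one_3$ with $g\ge0$. Since
$E(2,2,1)\approx0.21846<\varepsilon$, the second bound follows.

If $M\ge(3N-1)w$, then
\[
 \bq=a(N,N,N-1)+b(N+\tfrac13,N-\tfrac23,N-\tfrac23)+g\one_3,\qquad g\ge0 .
\]
The first vector has $E=r_N-r_{3N}$ by \eqref{eq:ref}. This exceeds the
value for the second vector by $f(\frac23)-2f(\frac13)$, where
$f(z)=d(m-z,m)-d(m+z,m)$ and $m=N-\frac13$. That difference is nonnegative,
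because $f(0)=0$ and $f$ is convex on $[0,\frac23]$.
\end{proof}

\section{Properties of Fano Splits}\label{sec:splits}

The first lemma extends the binary imbalance bound of \cite{Szewczyk}. A
related theorem of B\'ar\'any and Grinberg \cite{BG}, also proved by moving
boundary elements, says that some split has masses differing by at most the
largest weight. For sorted weights, every Fano split does this.

\begin{lemma}[Imbalance bound]\label{lem:key}
Under any Fano rule, every full block satisfies
\begin{equation}\label{eq:key}
 q_i-y_i\ \le\ q_j\ \le\ q_i+x_{i+1}\qquad(i<j).
\end{equation}
In particular $|q_i-q_j|\le y_i\le x$ for $i<j$.
\end{lemma}

\begin{proof}
Fix $j$ and a strictly convex $f$. Choose $i<j$ to maximize
$g_i:=q_i-y_i$, and suppose $g_i>q_j$. Then $|B_i|\ge2$. Move the last
symbol of each of $B_i,\dots,B_{j-1}$ to the next child. The children after
$B_i$ raise $\sum f(q_m)$ by
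\[
 \sum_{i<m<j}\bigl[f(g_m+y_{m-1})-f(g_m+y_m)\bigr]+f(q_j+y_{j-1})-f(q_j).
\]
Since $y_{m-1}\ge y_m$, replacing each $g_m$ and $q_j$ by $g_i$ strictly
increases this expression. It then telescopes to $f(g_i+y_i)-f(g_i)$, the
amount saved at $B_i$. So the new split is more even, a contradiction.

Next choose $i<j$ to minimize $h_i:=q_i+x_{i+1}$, and suppose $h_i<q_j$.
Then $|B_j|\ge2$. Move the first symbol of each of $B_{i+1},\dots,B_j$ to
the previous child. The children after $B_i$ lower $\sum f(q_m)$ by
\[
 \sum_{i<m<j}\bigl[f(h_m-x_{m+1})-f(h_m-x_m)\bigr]+f(q_j)-f(q_j-x_j).
\]
Replacing each $h_m$ and $q_j$ by $h_i$ strictly decreases this expression.
It then telescopes to $f(h_i)-f(h_i-x_{i+1})$, the cost at $B_i$. Again the
new split is more even.
\end{proof}

Call a tree \emph{balanced} if it treats blocks of size at most $D$ as in
Definition~\ref{def:fano} and splits every full block into $D$ children
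that satisfy \eqref{eq:key}. We prove the upper bounds for all balanced
trees. A full block is \emph{reduced} if $q_j\ge x$ for all $j$. The masses
of its children then differ by a factor of at most two.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $B$ be a full block of a balanced tree, let $u=\min_jq_j$, and let
$u\le\theta<x$. The symbols heavier than $\theta$ are leaf children of $B$.
Lowering their weights to $\theta$, and keeping the tree, gives a balanced
block $B^\theta$ with the same last weight, and
\[
 G(B)\le G(B^\theta)+(x-\theta)\ln2 .
\]
The block $B^u$ is reduced.
\end{lemma}

\begin{proof}
Suppose $|B_i|\ge2$. Then $q_j\ge q_i-y_i\ge x_i$ for $j>i$, and
$q_j\ge x_i$ for $j\le i$. So $x_i\le u$. Hence the symbols heavier than
$\theta$ are leaves $B_1,\dots,B_h$, and $h<D$ because $|B|>D$.

After the change, \eqref{eq:key} is unaffected for $i>h$. For $i\le h$ its
left half is trivial. The minimum $u$ is attained at an index above $h$,
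and the masses with index above $h$ differ by at most $x_{h+1}$. So every
new mass is at most $\theta+x_{h+1}$, which gives the right half.

The removed weight is a nonnegative combination of $\one_1,\dots,\one_h$
whose coefficients sum to $x-\theta$. Subadditivity and \eqref{eq:step}
give the inequality. All children of $B^u$ have mass at least $u$, its
first weight.
\end{proof}

A block is \emph{perfect} if it is a pair, or if it is full and its
children are perfect and of equal size. A perfect block has size $N=2D^i$
for some $i\ge0$, and $G(B)=E(\bp)$, where $\bp$ is its vector of weights.
A block is \emph{flat} if it is perfect and $y>x/2$. A truncated block has
a leaf child, so it is never flat.

\begin{lemma}[Flat blocks]\label{lem:flat}
A flat block of size $N$ in a balanced tree satisfies $G\le\alpha\Delta$.
Here $\alpha=\mu$ for $N=2$, $\alpha=\kappa D$ for $N=2D$, and
$\alpha=\max(\kappa D,2r_2)$ for larger $N$.
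\end{lemma}

\begin{proof}
The case $N=2$ is \eqref{eq:pair}. Let $k=N/D\ge2$ and
$\delta_m=p_m-p_{m+1}$. Replace the last two weights by their mean. This
preserves the order and the values $q_1,q_D,y_1$. It lowers $\Delta$ by
$\delta_{N-1}/2$, and by \eqref{eq:pair} it lowers $G$ by at most
$\mu\delta_{N-1}$. Since $\alpha\ge3\kappa>2\mu$, we may assume
$\delta_{N-1}=0$.

The inequality $q_1-q_D\le y_1$ now reads
$\sum_{m\le N-2}w_m\delta_m\le y$, where
\[
 w_m=\begin{cases}m,&m<k,\\ k-1,&k\le m\le N-k,\\ N-m-1,&m>N-k.\end{cases}
\]
So $\bp$ is $\sum_m\delta_m(w_m\one_N+\one_m)$ plus a nonnegative constant
vector. It suffices to show $E(w_m\one_N+\one_m)\le\alpha$ for each
$m\le N-2$.

In the first range, \eqref{eq:ref} gives the bound
$m\,d(m+1,m)\le\frac12<3\kappa$. In the second, Lemma~\ref{lem:E}(i) gives
$\kappa N/k=\kappa D$. In the third, $t=N-m\ge2$, and \eqref{eq:ref} gives
$t\,r_t\le2r_2$. The third range is empty when $k=2$.
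\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Statements}

For a fixed Fano rule, define the best constants
\[
 c^*:=\sup_{\bp:\ p_1>p_n}\frac{(R-A_D)\ln D}{p_1-p_n},\qquad
 C^*:=\sup_{\bp}\,(R-p_1).
\]

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $D\ge3$. Parts (a) to (c) hold for every Fano rule.
\begin{enumerate}
\item[(a)] For every $i\ge0$, the uniform source on $2D^i$ symbols has
$R=A_D$.
\item[(b)] For every $c<1$ there are sources with arbitrarily small $p_1$
and $R>A_D+c\,p_1/\ln D$.
\item[(c)] $c^*\ge\lfloor D^2/4\rfloor/(2D)$ and
$C^*\ge A_D+0.015/\ln D-3/(4D)$.
\item[(d)] For the max--min rule, $c^*\ge\kappa D-1/(16D)$ and
$C^*\ge C_D-1/D$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:three}
For $D=3$, every Fano rule and every source,
\[
 R\le1-\log_32+\frac{p_1-p_n}{\ln3}.
\]
\end{theorem}

\begin{theorem}\label{thm:general}
For $D\ge4$, every Fano rule and every source,
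\[
 R\le1-\log_D2+\frac{\kappa D+1.3}{\ln D}\,(p_1-p_n).
\]
\end{theorem}

\begin{theorem}\label{thm:form}
For $D\ge3$, every Fano rule and every source, $R\le p_1+C_D$.
\end{theorem}

Comparing the lower and upper bounds gives the following.

\begin{corollary}
For $D\ge3$ and every Fano rule, $\sup\{R:p_1\le t\}\to A_D$ as $t\to0$.
If $D=3$, then $c^*=1$ and $C^*=A_3$. If $D\ge300$, then $C^*>A_D$. For the
max--min rule, $c^*=\kappa D+O(1)$ and $C_D-1/D\le C^*\le C_D$.
\end{corollary}

\subsection{Outline of the proofs}

Let $c=1$ if $D=3$ and $c=\kappa D+1.3$ if $D\ge4$. Put $r:=c-\ln2$, and
define the \emph{slack} of a block by
\[
 s(B):=c\Delta-G(B).
\]
Theorems~\ref{thm:three} and~\ref{thm:general} say that $s\ge0$. For a full
block, \eqref{eq:rec} gives
\begin{equation}\label{eq:S}
 s(B)=S(B)-E(\bq),\qquad
 S(B):=\sum_js(B_j)+c\sum_{j<D}(y_j-x_{j+1}).
\end{equation}
We call the terms $c(y_j-x_{j+1})$ the \emph{gaps}. Lemma~\ref{lem:trunc}
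gives
\begin{equation}\label{eq:strunc}
 s(B)\ge s(B^\theta)+r(x-\theta).
\end{equation}

Flat blocks have slack at least a constant times $\Delta$, by
Lemma~\ref{lem:flat}. For the other blocks we prove a positive lower bound
on $s$ by induction on the size, over all balanced trees. That bound is
large enough to pay for the term $E$ of the parent.

\section{Ternary Codes}\label{sec:three}

Let $D=3$. Then $r=r_2$, $\tau=r_2+\gamma$ and
$\tau-\varepsilon=\mu>\frac16$. In this section $N$ ranges over
$2,6,18,\dots$, and an \emph{$N$-flat} block is a flat block of size $N$.
Put
\[
 \beta_2=0.83,\quad\beta_6=0.488,\quad\beta_N=0.386\ \ (N\ge18),\qquad
 \lambda_2=\varepsilon,\quad\lambda_N=0.35/N\ \ (N\ge6).
\]
By Lemma~\ref{lem:flat}, an $N$-flat block has $s\ge\beta_N\Delta$.

\begin{proposition}\label{prop:three}
Every block $B$ of a balanced ternary tree has the following properties.
\begin{enumerate}
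\item[(A)] If $B$ is not flat and $|B|\ge2$, then
$s(B)\ge y/(2(|B|-1))$.
\item[(B$_N$)] If $B$ is not $N$-flat and $M\ge(N-1)x$, then
\[
 s(B)\ge r_Nx+\gamma y-\lambda_N\bigl(M-(N+1)x\bigr)^+ .
\]
\end{enumerate}
\end{proposition}

Leaves and flat blocks have $s\ge0$, so (A) implies
Theorem~\ref{thm:three}. Part (B$_N$) gives the larger reserve that a block
needs when it follows an $N$-flat sibling.

\begin{proof}
We use induction on $|B|$.

\emph{Leaves and terminal blocks.} Here $M\le3x$, so only $N=2$ matters. A
leaf has $s=(r_2+\gamma)x$. A pair that is not flat has
$s\ge r_2x+0.21y\ge y/2$ by \eqref{eq:pair}. A terminal block of size three
has $s\ge r_2x+0.9y$ by \eqref{eq:term}. These give (A) and (B$_2$).

\emph{Flat blocks.} Let $B$ be $N'$-flat with $N'\ne N$ and $M\ge(N-1)x$.
Since $M\le N'x$, we have $N'\ge3N$. Also $M-(N+1)x\ge(N'-1)y-Nx$. If
$N'\ge9N$, this is at least $(2N-1)x$, and the right side of (B$_N$) is
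nonpositive by (N4) of the appendix. If $N'=3N$, it suffices that
\[
 \beta_{3N}(x-y)+\lambda_N\bigl((3N-1)y-Nx\bigr)\ge r_Nx+\gamma y .
\]
This is linear in $y$. It holds at $y=x/2$ by (N3) and at $y=x$ by (N4).

From now on $B$ is full and not flat. By induction its children have
$s\ge0$.

\emph{Step 1: the slack of the children.} Suppose that $B_1$ is $N$-flat or
that $q_1\ge(N-1)x$. We claim
\begin{equation}\label{eq:children}
 S(B)\ge r_Nx+\gamma y-\lambda_N\bigl(q_1-(N+1)x\bigr)^+ .
\end{equation}
If all three children are $N$-flat, then $B$ is perfect, so $y\le x/2$.
Then $S\ge\beta_N\Delta\ge r_Nx+\gamma y$ by (N2).

Otherwise let $B_j$ be the first child that is not $N$-flat. If $j=1$,
apply (B$_N$) to $B_1$. If $j>1$, then \eqref{eq:key} gives
\[
 (N-1)x_j\le q_{j-1}-y_{j-1}\le q_j\le q_{j-1}+x_j\le Nx+x_j .
\]
So (B$_N$) gives $s(B_j)\ge r_Nx_j+\gamma y-N\lambda_N(x-x_j)$. The earlier
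children and gaps contribute at least $\beta_N(x-x_j)$. By (N1) the total
is at least $r_Nx+\gamma y$.

\emph{Step 2: proof of (A).} By \eqref{eq:strunc} we may assume that $B$ is
reduced. Then $E\le\varepsilon x$ by Lemma~\ref{lem:E}(ii). If
$m=|B_1|\ge2$, then all $q_j$ are at least $(m-1)y_1$ and differ by at most
$y_1$. So in that case also
\begin{equation}\label{eq:Em}
 E\le\frac{y_1}{3(m-1)},\qquad |B|\ge3m-2 .
\end{equation}
There are four cases.
\begin{itemize}
\item If $B_1$ is a leaf, then $s\ge(\tau-\varepsilon)x\ge y/6$. This
suffices because $|B|\ge4$.
\item If $B_1$ is $2$-flat, then \eqref{eq:children} gives
$s\ge(r_2-\varepsilon)x+\gamma y\ge\mu y\ge y/6$.
\item If $B_1$ is $N$-flat with $N\ge6$, then $E\le x/(2N)\le r_Nx$ by
\eqref{eq:Em}. So \eqref{eq:children} gives $s\ge\gamma y$, which suffices
because $|B|\ge16$.
\item If $B_1$ is not flat and $m\ge2$, then (A) for $B_1$ and
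\eqref{eq:Em} give
\[
 s\ge\frac{y_1}{2(m-1)}-\frac{y_1}{3(m-1)}\ge\frac{y}{2(|B|-1)} .
\]
\end{itemize}

\emph{Step 3: proof of (B$_2$).} First let $B$ be reduced. Put $X=M-3x$ and
$w=\max q_j-\min q_j$. Since $X=\sum_j(q_j-x)$ has nonnegative terms, both
$w$ and $q_1-x$ are at most $X$. Also $w\le x$. Hence
$w+(q_1-3x)^+\le X$. Now \eqref{eq:children} with $N=2$ and
$E\le\varepsilon w$ give (B$_2$).

If $B$ is not reduced, follow $B^\theta$ from $\theta=\min_jq_j$ up to
$\theta=x$. Let $M_\theta$ be its mass, and let $h\in\{1,2\}$ be the number
of lowered symbols. Except at finitely many points,
\[
 \frac{d}{d\theta}\,s(B^\theta)=1-h\ln\frac{2\theta}{M_\theta}.
\]
Where $M_\theta<3\theta$, this is at least $r_2$ because
$M_\theta\ge h\theta$, and the right side of (B$_2$) has derivative $r_2$.
Where $M_\theta>3\theta$, it is at least $1$, and the right side has
derivative $r_2+(3-h)\varepsilon<1$. So (B$_2$) passes from the reduced
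block to $B$.

\emph{Step 4: proof of (B$_{3N}$).} Let $M\ge(3N-1)x$ and
$X=(M-(3N+1)x)^+$. Each $q_j$ is within $2x/3$ of $M/3$. So
$q_1\ge(N-1)x$ and $(q_1-(N+1)x)^+\le X/3$. By \eqref{eq:children},
\[
 s\ge r_Nx+\gamma y-\lambda_NX/3-E .
\]
Lemma~\ref{lem:E}(ii) gives $E\le(r_N-r_{3N})x$. This finishes the proof if
$X=0$. It also does so if $N\ge6$, since then $\lambda_N/3=\lambda_{3N}$.

Let $N=2$ and $X>0$. If $X\ge4x$, the right side of (B$_6$) is negative by
(N5), and (A) suffices. If $X<4x$, we use $\min q_j\ge(5x+X)/3$, which
gives $E\le x^2/(5x+X)$. It remains to show
\[
 \frac{x^2}{5x+X}+\Bigl(\frac\varepsilon3-\lambda_6\Bigr)X\le(r_2-r_6)x .
\]
The left side is convex in $X$, and (N6) checks $X=0$ and $X=4x$.
\end{proof}

\section{Alphabets with at Least Four Letters}\label{sec:general}

Let $D\ge4$. Then $r>\kappa D+0.6>1.2$ and $\tau\ge\ln2$. Since
$\kappa D>2r_2$, Lemma~\ref{lem:flat} gives $s\ge1.3\Delta$ for every flat
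block. Put
\[
 \psi(M,x):=\min\bigl(0.6\,x,\ 0.3\,Dx^2/M\bigr).
\]
This function is nonincreasing in $M$, and its slope in $x$ lies in
$[0,1.2]$. Theorem~\ref{thm:general} follows from the next proposition.

\begin{proposition}\label{prop:general}
In a balanced tree with $D\ge4$, every block that is not flat satisfies
$s(B)\ge\psi(M,x)$.
\end{proposition}

\begin{proof}
We use induction on $|B|$. A leaf has $s=\tau x$. By \eqref{eq:term}, a
pair has $s\ge r\Delta$, and a larger terminal block has
$s\ge r\Delta+1.2y$. So $s\ge0.6x$ for leaves and for terminal blocks that
are not flat.

Let $B$ be full. By \eqref{eq:strunc} and $r>1.2$, we may assume that $B$
is reduced. Put $v=\max_jq_j$. The range of the $q_j$ is at most
$\min(x,v/2)$, so Lemma~\ref{lem:E}(i) gives
\begin{equation}\label{eq:Egen}
 E\le\kappa D\min(x^2/v,\ x/2).
\end{equation}

\emph{Case 1: $v>Dx/2$.} We first show $S\ge\psi(v,x)=0.3Dx^2/v$. If $B_j$
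is the first child that is not flat, then
\[
 S\ge1.3(x-x_j)+\psi(v,x_j)\ge\psi(v,x).
\]
If all children are flat, then $y\le x/2$. Indeed, either $B$ is perfect
and not flat, or two children have sizes $N\ge2$ and $N'\ge DN$. In the
latter case \eqref{eq:key} gives $DNy\le(N+1)x$. So
$S\ge1.3\Delta\ge0.65x\ge\psi(v,x)$.

Since $x<v/2$, we have $M\ge v+(D-1)(v-x)\ge2.5v$. By \eqref{eq:Egen},
\[
 s\ge(0.3-\kappa)Dx^2/v\ge0.12\,Dx^2/v\ge0.3\,Dx^2/M .
\]

In the remaining cases $v\le Dx/2$. As $M\ge Dx$, it suffices to prove
$s\ge0.3x$.

\emph{Case 2: $v\le Dx/2$ and $y\le x/2$.} We claim that $s(B_j)$ is at
least $r$ times the length of $[y_j,x_j]\cap[x/2,x]$. This is clear for
leaves, for terminal blocks, and when $x_j\le x/2$. A full child with
$x_j>x/2$ has $q_j/D\le x/2$, so it can be truncated at $\theta=x/2$. The
claim then follows from \eqref{eq:strunc} and induction. Adding the gaps
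gives $S\ge rx/2$. By \eqref{eq:Egen}, $s\ge(r-\kappa D)x/2\ge0.3x$.

\emph{Case 3: $v\le Dx/2$ and $y>x/2$.} Every child has fewer than $D$
symbols. They are not all pairs, since $B$ is not flat. Apply
\eqref{eq:ref} with reference value $z$, where $z$ is the mean mass of the
pair children, or $z=q_1$ if there are none.

The masses of the pairs lie in $[2x-2\Delta,2x]$. By Lemma~\ref{lem:E}(i)
they contribute at most $2\kappa D\Delta^2/x\le\kappa D\Delta$ in total.
For any other child, $q_j\ge x$, $z\ge x$ and $|q_j-z|\le x$. So it
contributes at most $d(2,1)\,x<0.39x$.

Such a child has $s(B_j)\ge r\Delta_j+g_j$. Here $g_j=x\ln2$ for a leaf,
whose weight is $x$ because $B$ is reduced, and $g_j=1.2y$ otherwise. Hence
\[
 s\ge0.6\Delta+\sum_{j:\ B_j\text{ not a pair}}(g_j-0.39x),
\]
and every term of the sum is positive. If some child is a leaf, then
$s\ge(\ln2-0.39)x\ge0.3x$. Otherwise
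$s\ge0.6\Delta+1.2y-0.39x\ge0.5x$.
\end{proof}

\section{The Bound in Gallager's Form}\label{sec:form}

\begin{proof}[Proof of Theorem~\ref{thm:form}]
For $D=3$ use Theorem~\ref{thm:three} and $\ln3>1$. For $D\ge4$ we show
that the root satisfies
\[
 G\le\sigma M\ln2+x\ln D .
\]
For a terminal root this follows from \eqref{eq:term}. For a full root,
Lemma~\ref{lem:trunc} lets us assume that it is reduced. Scale to $x=1$,
and put
\[
 v=\max_jq_j,\qquad \theta=\min(1,v/D),\qquad V(p)=p\ln2+r\min(p,\theta).
\]

Each child satisfies $G(B_j)\le V(x_j)-V(y_j)$. For leaves and terminal
blocks this follows from \eqref{eq:rec} and \eqref{eq:term}. For a full
child it follows from $s\ge0$, after truncation at $\theta\ge q_j/D$ if
$x_j>\theta$. So $\sum_jG(B_j)\le V(1)=\ln2+r\theta$, and it remains to
prove
\[
 E+r\theta\le\sigma M\ln2+\tau .
\]

If $v\le v_0:=D\tau/r$, then $r\theta\le\tau$, and Lemma~\ref{lem:E}(i)
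finishes the proof. Otherwise we use \eqref{eq:Egen} and $M\ge Dv-D+1$. It
suffices that
\[
 F(v):=\sigma(Dv-D+1)\ln2+\tau-\kappa D/v-r\min(1,v/D)
\]
is nonnegative for $v\ge v_0$. The function $F$ is concave on $(0,D]$ and
increasing on $[D,\infty)$. By (N7) and (N8), it is positive at $v_0$ and
at $D$.
\end{proof}

\section{Lower Bounds and Discussion}\label{sec:lower}

\subsection{Sources with large redundancy}

Each source below is given by unnormalized weights, and we show that its
tree must be perfect. After normalization, $(R-A_D)\ln D=E(\bp)$ is then
the Kullback--Leibler divergence from the uniform distribution.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a), (b) Take $N=2D^i$ symbols with weights $(1,\dots,1,\delta)$, where
$0<\delta\le1$. Let $i\ge1$ and $k=N/D$. If the children of the root had
unequal sizes, one would have mass above $k$ and another would have mass at
most $k-1$. This contradicts Lemma~\ref{lem:key}. So the sizes are equal,
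and by induction the tree is perfect.

The choice $\delta=1$ gives (a). As $\delta\to0$,
\[
 G/x\to(N-1)\ln\frac N{N-1},
\]
which tends to $1$ as $N\to\infty$. Since $p_1\le1/(N-1)$, this gives (b).

(c) Let $k=2D^i$, $m=\lfloor D/2\rfloor$ and $k<a<k+1$. Take $mk$ symbols
of weight $a$, followed by $(D-m)k$ symbols of weight $k$. The split into
equal sizes has $m$ masses $H=ka$ and $D-m$ masses $L=k^2$.

Consider any other split. At most one of its children contains both
weights. Each remaining child has mass $H$ or $L$ if its size is $k$, and
mass outside $[L,H]$ otherwise. So at least $m$ masses are $\ge H$, or at
least $D-m$ masses are $\le L$. In both cases the $m$ largest masses sum to
at least $mH$.

The sum of the $j$ largest masses is concave in $j$, so this split
majorizes the split into equal sizes. Its masses are not a permutation of
the former ones, since otherwise $D-1$ children, and hence all, would have
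size $k$. So every Fano rule chooses equal sizes. The children are uniform,
and the tree is perfect by (a).

Let $a\to k+1$. Then $\Delta\to1$ and $G\to kE(k\one_D+\one_m)$. As
$k\to\infty$ the last expression tends to $m(D-m)/(2D)$, which is the bound
on $c^*$.

For $C^*$ take $k=2$ and $a\to3$. Then $p_1\le3/(4D)$. In the limit, the
probability of the heavy symbols exceeds their fraction $m/D$ of the
alphabet by
\[
 \frac{3m}{2D+m}-\frac mD=\frac{m(D-m)}{D(2D+m)}\ge\frac4{45}.
\]
Pinsker's inequality gives $(R-A_D)\ln D\ge2(4/45)^2>0.015$.

(d) Take $2D$ symbols, of which $m$ have weight $a\in(1,2)$ and the rest
have weight $1$. In the split into pairs every mass is at least $2$. Every
other split has a leaf child, whose mass is below $2$. So the max--min rule
chooses the pairs. Put $z=1+m/(2D)$ and let $a\to2$. Then
\[
 \Delta\to1,\qquad G\to2D\phi(z),\qquad G/M\to\phi(z)/z,\qquad
 p_1\to1/(Dz).
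\]
On $[1,2]$ we have $|\phi''|\le1$ and $|(\phi/z)''|\le2$. Choosing $z$
within $1/(4D)$ of $4/e$ gives $c^*\ge\kappa D-1/(16D)$. Choosing $z$
within $1/(4D)$ of $2\ln2$ gives $z>1.3$ and
\[
 C^*\ge C_D-\frac1{16D^2\ln D}-\frac1{1.3D}\ge C_D-\frac1D .\qedhere
\]
\end{proof}

\subsection{Comparison with Gallager's bound}

By Theorem~\ref{thm:lower}(a), no bound for Fano codes that tends to a
limit as $p_1\to0$ can have a limit below $A_D$. This is well above the
Huffman constant of \eqref{eq:gallager}. For example, $A_3\approx0.369$
against $\sigma_3\approx0.135$, and $A_{256}=0.875$ against
$\sigma_{256}\approx0.514$.

The binary constant $\sigma$ reappears in $C_D$ because the children of a
reduced block have masses within a factor of two of each other. The
max--min rule can use this whole range.

\subsection{Open questions}

\begin{enumerate}
\item[(a)] What is $c^*$ for $D\ge4$? For the max--min rule we have located
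it in an interval of length less than $1.32$.
\item[(b)] Does $c^*/D$ converge for the rule of \cite{KLMM}? Its limit
points lie in $[\frac18,\kappa]$.
\item[(c)] For which $D$ does $R\le p_1+A_D$ hold? It holds for $D=3$ and
fails for every Fano rule when $D\ge300$.
\end{enumerate}

\appendix[Numerical Inequalities]

Items (N1) to (N6) concern $D=3$ and $N\in\{2,6,18,\dots\}$. Items (N7) and
(N8) concern $D\ge4$.
\begin{enumerate}
\item[(N1)] $\beta_N\ge r_N+N\lambda_N$. The right side is below $0.779$
for $N=2$, below $0.439$ for $N=6$, and below $0.379$ for $N\ge18$.
\item[(N2)] $\beta_N\ge2r_N+\gamma$. The right side is below $0.713$ for
$N=2$ and below $0.276$ for $N\ge6$.
\item[(N3)] $\beta_{3N}+(N-1)\lambda_N\ge2r_N+\gamma$. The left side
exceeds $0.723$ for $N=2$ and $0.386$ for $N\ge6$.
\item[(N4)] $(2N-1)\lambda_N>0.64>0.406>r_N+\gamma$.
\item[(N5)] $4\lambda_6>0.233>0.188>r_6+\gamma$.
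\item[(N6)] Both $\frac15$ and
$\frac19+4(\varepsilon/3-\lambda_6)\approx0.192$ are less than
$r_2-r_6\approx0.218$.
\item[(N7)] $F(v_0)\ge\sigma(Dv_0-D+1)\ln2-\kappa D/v_0>0$. For $D=4$ we
have $v_0\approx2.1516$, and the two terms are about $0.334$ and $0.317$.
The number $v_0$ increases with $D$ and exceeds $3$ at $D=5$. So for
$D\ge5$ we have $v_0(v_0-1)\sigma\ln2>0.35>\kappa$, which suffices.
\item[(N8)] $F(D)=\sigma(D^2-D+1)\ln2+\tau-\kappa-r>0$. At $D=4$ this is
about $0.7756+0.6931-0.1704-1.2886>0.009$. Its derivative in $D$ is
$\sigma(2D-1)\ln2+1/D-\kappa>0$.
\end{enumerate}

\end{document}
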